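# Optimization with itemized replies to uniform size queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that one must choose $k$ out of $n$ items so as to maximize a monotone submodular function, and may experiment only with sets of exactly $k$ items. If an experiment reveals just the value of the set, the best approximation ratio attainable with polynomially many experiments is $\frac12$. We ask what is gained if it also reveals how much of this value each item earned.

In our model, clients scan the offered set in a random order and credit each item with its marginal value. The order is governed by private attention weights that differ by a factor of at most $W$. We show that the optimal ratio is exactly $\frac{W+2}{2W+3}$. In particular, it is $\frac35$ if the replies are Shapley values, and it remains $\frac12$ if clients have arbitrary preference orders. A bias that the optimizer controls has a very different effect. If clients are otherwise impartial, then highlighting a few items, however faintly, raises the optimal ratio from $\frac35$ to $1-\frac1e$.

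## 1 Introduction

A firm that tries out a menu usually sees the earnings of each item, as well as their sum. We determine what this information is worth when all trial menus must have the size of the final one. Section 1.1 defines the problem, and Section 1.2 explains where it comes from.

### 1.1 Max k-submodular with itemized replies

Let $U$ be a set of $n$ items. We write $S+i$ for $S\cup\{i\}$, $S-i$ for $S\setminus\{i\}$, and $f(i|T)$ for $f(T+i)-f(T)$. A function $f$ is *monotone submodular* if $f(i|T)$ is nonnegative and does not increase as $T$ grows.

There is a finite set of clients. Client $c$ has a monotone submodular function $f_c$ with $f_c(\emptyset)=0$, and the objective is $f=\sum_c f_c$. In *max $k$-submodular* one seeks a $k$-set of largest value. This value is denoted by opt.

Each client also has a random *scanning order* on $U$. An instance has *spread* $W$, where $1\le W<\infty$, if these orders arise as follows. Client $c$ has weights $w_{c,i}\in[1,W]$. Each item $i$ receives an independent exponential time $\tau_{c,i}$ of rate $w_{c,i}$, and earlier items are scanned first. Equivalently, the next item is always drawn with probability proportional to its weight. This is the Plackett–Luce model [12]. Spread $W=\infty$ means that each client may have any distribution over orders.

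A *query* is a set $S$ of exactly $k$ items. Its *itemized reply* lists, for every $i\in S$, the *share*
$$p_i(S)=\sum_c E\big[f_c(i\mid \{j\in S: c\text{ scans } j\text{ before } i\})\big].$$
The algorithm sees only these replies. It knows neither the functions nor the weights. In the analysis we use $p_i(S)$ for sets of other sizes too.

The marginal values along an order telescope, so $\sum_{i\in S}p_i(S)=f(S)$. By submodularity, $p_i(T+i)$ does not increase as $T\subseteq U-i$ grows.

### 1.2 Examples

Feige and Tennenholtz [2] introduced uniform size queries to model a firm that cannot shorten its menu for the sake of an experiment. They also suggested vector replies for coverage functions, where each client buys one desirable item. They doubted whether such replies are meaningful for general submodular functions.

The definition above extends their suggestion. Let $f_c(S)$ be 1 if $S$ contains an item that $c$ desires, and 0 otherwise. Then $c$ buys the first desirable item scanned, and $p_i(S)$ is the expected number of sales of $i$. For finite $W$ this is a logit choice among the desirable items. Deterministic orders give the preference order model of [2].

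For a general submodular example, consider a page with $k$ news articles. A reader spends time on an article according to what it adds to the articles already read, and the publisher records the time spent on each article.

When $W=1$ the order is uniformly random, and $p_i(S)$ is the Shapley value [14] of $i$ in the restriction of $f$ to $S$. For such impartial clients we also consider *highlighting*, for example by bold type. Here a query may mark some of its items. Marked items have weight $\beta$ instead of 1, where $\beta>1$ is a known constant. Highlighting changes the shares but not their sum.

### 1.3 Results

Throughout, let
$$q=\frac1{W+1},\qquad \rho_W=\frac{1+q}{2+q}=\frac{W+2}{2W+3},$$
with $q=0$ and $\rho_\infty=\frac12$ when $W=\infty$.

**Theorem 1** *Let $0<\epsilon\le\frac1{10}$ and $k\ge\epsilon^{-5}$. For instances of spread $W$ there is a randomized polynomial time algorithm that makes $O(n^2k^3/\epsilon^2)$ queries and outputs a $k$-set of expected value at least $(\rho_W-7\epsilon)\,\mathrm{opt}$.*

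When $k<\epsilon^{-5}$ one can query all $k$-sets. Hence every constant ratio below $\rho_W$ is attainable in polynomial time. No constant ratio above it is attainable with polynomially many queries, even with unlimited computation.

**Theorem 2** *Let $1\le W\le\infty$ and $\frac4k\le\delta\le\frac14$. Suppose that on every instance of spread $W$ an algorithm finds, with probability at least $\frac12$, a $k$-set of value at least $(\rho_W+2\delta)\,\mathrm{opt}$. Then in the worst case it makes at least $\frac12\left(\frac{\delta n}{ek}\right)^{\delta k}-1$ queries.*

Thus the optimal ratio falls continuously from $\frac35$ to $\frac12$ as clients become more biased. In contrast, the effect of highlighting is discontinuous at $\beta=1$.

**Theorem 3** *Let $W=1$. For every $\beta>1$ and $0<\epsilon<1$ there are a constant $r$ and a deterministic algorithm with ratio $1-\frac1e-2\epsilon$ that makes polynomially many queries, each with at most $r$ highlighted items.*

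The degree of the polynomial depends on $\beta$ and $\epsilon$. The ratio is best possible.

**Proposition 4** *With $W=1$ and unrestricted highlighting, the query bound of Theorem 2 holds for a ratio of $1-\frac1e+O(\delta)$.*

### 1.4 Related work

With value queries of all sizes, the optimal ratio for max $k$-submodular is $1-\frac1e$ [8, 9]. With value queries of size $k$ it is $\frac12$ [2]. Pedramfar and Aggarwal [11] recently extended this threshold to matroid bases and to convex sets. Their continuous lower bound holds even if a reply discloses the objective on a small ball around the query. Theorem 1 shows that itemized earnings break the barrier of $\frac12$ for every finite $W$.

If all clients scan in an order dictated by the firm, then the reply gives the values of all prefixes, and the greedy algorithm can be simulated. This is the idea behind the work of Radlinski, Kleinberg and Joachims [13]. In Theorem 1 the firm has no influence on the order, and in Theorem 3 its influence can be arbitrarily slight.

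For one client, our shares are weighted Shapley values [6]. It is known that if players are paid Shapley values, or are paid marginal contributions, then equilibria attain half of the optimal submodular welfare [7, 15]. Lemma 5 shows that a suitable sum of the two payments does better.

Several of our tools are borrowed. Replacing equilibria by regret minimization follows [1], and projected gradient ascent was applied to submodular objectives in [5]. The hardness proofs use the hidden set method of [8], with small concave corrections in the spirit of [11, 16]. The new requirement is that all $k$ shares must be concealed exactly. Proposition 4 adapts the instance of [8]. Theorem 3 implements the local search of Filmus and Ward [3], and our contribution there is to extract its potential from the replies.

## 2 Proofs

We use two standard consequences of monotonicity and submodularity. For $B\subseteq S$ and any $O$,
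$$\sum_{o\in O}f(o|B)\ge f(O)-f(B),\qquad \sum_{s\in S\setminus B}f(s|S-s)\le f(S)-f(B).\tag{1}$$
We also use the fact that a random subset of $A$ that contains each item with probability $\pi$ has expected value at least $\pi f(A)$.

Our algorithms start by querying $\lceil n/k\rceil$ sets that cover $U$. The largest value $F$ among them satisfies $\mathrm{opt}/k\le F\le\mathrm{opt}$. We may assume that $F>0$.

### 2.1 Approximating max k-submodular using itemized replies

For $i\notin T$ define the *score*
$$u(i|T)=p_i(T+i)+q\,f(i|T).$$
Scores are nonnegative and do not increase as $T$ grows.

**Lemma 5** *In an instance of spread $W$, all sets $S$ and $O$ satisfy*
$$\sum_{o\in O\setminus S}u(o|S)-\sum_{s\in S\setminus O}u(s|S-s)\ \ge\ (1+q)f(O)-(2+q)f(S).$$

**Proof.** Both sides are sums over clients, so we may assume that there is one client. For finite $W$, let $\tau$ be an independent exponential time of rate 1, and let $B=\{s\in S:\tau_s<\tau\}$. An item $s\in S$ lies outside $B$ with probability $\frac1{1+w_s}\ge q$. For $o\notin S$, the time $\tau_o$ is distributed as $\tau/w_o\le\tau$, and hence $p_o(S+o)\ge E[f(o|B)]$. For $W=\infty$ both properties hold with $B=S$.

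Let $B'=B\cup(O\cap S)$. By (1),
$$\sum_{o\in O\setminus S}f(o|B)\ge\sum_{o\in O}f(o|B')\ge f(O)-f(B')\ge f(O)-f(S)+\sum_{s\in S\setminus B'}f(s|S-s).$$
Put $D=\sum_{s\in S\setminus O}f(s|S-s)$. Taking expectations gives
$$\sum_{o\in O\setminus S}p_o(S+o)\ge f(O)-f(S)+qD.$$
Together with (1), this shows that the first sum in the lemma is at least $(1+q)(f(O)-f(S))+qD$. The shares in $S$ add up to $f(S)$, so the second sum is at most $f(S)+qD$. ■

For $W=1$ the shares are the marginal values of a potential [4], and Lemma 5 shows that local search on this potential plus $f/2$ approaches the ratio $\frac35$. For $W>1$ we have no such potential, so we use regret minimization.

There is a further obstacle. Scores cannot be observed, because $f(T)$ is not available when $|T|=k-1$. We therefore compare each item with a random *filler*, and show that the contribution of the filler nearly cancels.

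If $n<5k/3$, a uniformly random $k$-set has expected value at least $\frac35\mathrm{opt}$, which suffices. Otherwise, set aside a uniformly random set $Z$ of $N=\lceil2\epsilon k\rceil$ fillers, and let $V=U\setminus Z$. Then $|V|\ge k$. Let $O$ be a best $k$-subset of $V$. Since $N/n\le2\epsilon$,
$$E[f(O)]\ge(1-2\epsilon)\,\mathrm{opt}.\tag{2}$$
Define
$$P=\Big\{x\in[0,1-\epsilon]^V:\ \sum_ix_i=(1-\epsilon)k\Big\},\qquad x^*=(1-\epsilon)\mathbf 1_O\in P.$$
Call $T\subseteq V$ *admissible* if its deficit $m=k-|T|$ satisfies $\epsilon k/2\le m\le N$. Given an ordering $z_1,\dots,z_N$ of $Z$, let $T^\circ=T\cup\{z_1,\dots,z_{m-1}\}$. This set has $k-1$ items.

The **score ascent algorithm** runs for $M=\lceil8nk^3/\epsilon^2\rceil$ rounds, with step size $\gamma=\sqrt{2k}\big/\big(2kF\sqrt{nM}\big)$.

1. Start from any $x\in P$.
2. In each round do the following.
   - (a) Draw $R\subseteq V$ by including each $i$ independently with probability $x_i$. Independently, order $Z$ uniformly at random.
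   - (b) For each $i\in V$ let $T=R-i$. If $T$ is not admissible, set $y_i=0$. Otherwise, query $T^\circ+i$ and $T^\circ+z_m$, and set
   $$y_i=p_i(T^\circ+i)+q\,f(T^\circ+i)-q\,f(T^\circ+z_m).$$
   - (c) Replace $x$ by the Euclidean projection of $x+\gamma y$ onto $P$.
3. Output the best set queried. Denote its value by alg.

For admissible $T$ let $a_i(T)=u(i|T^\circ)$ and $h(T)=f(z_m|T^\circ)$. For other $T$ let both be zero. Then
$$y_i=a_i(R-i)-q\,h(R-i).\tag{3}$$
The next two lemmas treat the two terms. Both use the fact that, given the history before a round, the event $i\in R$ is independent of $R-i$ and of the ordering of $Z$.

**Lemma 6** *In every round, $\big|E\big[\sum_i(x_i^*-x_i)\,h(R-i)\big]\big|\le2\epsilon\,\mathrm{opt}$.*

**Proof.** Condition on the history. Let $\bar h(T)$ be the average of $h(T)$ over the orderings of $Z$. For admissible $T$, the item $z_m$ is a uniformly random member of $\{z_1,\dots,z_m\}$. Applying (1) to the $k$-set $T^\circ+z_m$ gives $\bar h(T)\le\mathrm{opt}/m$. Hence $0\le\bar h(T)\le\frac{2\,\mathrm{opt}}{\epsilon k}$ for every $T$.

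By independence, the expectation in the lemma equals $E[\bar h(R)X]$, where
$$X=\sum_i(x_i^*-x_i)\frac{\mathbf 1[i\notin R]}{1-x_i}.$$
The mean of $X$ is $\sum_i(x^*_i-x_i)=0$. Its variance is $\sum_i(x^*_i-x_i)^2\frac{x_i}{1-x_i}\le k/\epsilon$. Therefore
$$|E[\bar h(R)X]|\le\frac{2\,\mathrm{opt}}{\epsilon k}\sqrt{k/\epsilon}\le2\epsilon\,\mathrm{opt},$$
where the last step uses $k\ge\epsilon^{-5}$. ■

**Lemma 7** *Let $Y=(1+q)f(O)-(2+q)\,\mathrm{alg}$. In every round,*
$$E\Big[\sum_i(x^*_i-x_i)\,a_i(R-i)\Big]\ge E[Y]-8\epsilon\,\mathrm{opt}.$$

**Proof.** For $i\in O$ we have $x_i^*-x_i=(1-\epsilon)(1-x_i)-\epsilon x_i$. For $i\notin O$ we have $x^*_i-x_i=-(1-\epsilon)x_i-\epsilon x_i$. By independence, the left side equals $E[(1-\epsilon)\Gamma-\epsilon\Gamma']$, where
$$\Gamma=\sum_{o\in O\setminus R}a_o(R)-\sum_{s\in R\setminus O}a_s(R-s),\qquad \Gamma'=\sum_{s\in R}a_s(R-s).$$

If the sets $R-s$ with $s\in R$ are not admissible, then $\Gamma'=0$. Otherwise $(R-s)^\circ+s$ is the same $k$-set $S$ for every $s\in R$, and (1) gives $\Gamma'\le(1+q)f(S)$. In both cases $\Gamma'\le2\,\mathrm{opt}$, and hence $\Gamma\ge-2\,\mathrm{opt}$.

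Call $R$ *typical* if its deficit $m$ is within $\epsilon k/2$ of its mean $\epsilon k$. By Chebyshev's inequality this fails with probability at most $4/(\epsilon^2k)\le\epsilon$.

If $R$ is typical, then $R$ and all the sets $R-s$ are admissible, and $S=R^\circ+z_m$ is queried. We have $a_s(R-s)=u(s|S-s)$ for $s\in R$, and $a_o(R)=u(o|S-z_m)\ge u(o|S)$ for $o\in O\setminus R$. Also $O\setminus R=O\setminus S$ and $R\setminus O\subseteq S\setminus O$. Since $f(S)\le\mathrm{alg}$, Lemma 5 gives $\Gamma\ge Y$.

As $Y\le2\,\mathrm{opt}$, we conclude that always
$$(1-\epsilon)\Gamma-\epsilon\Gamma'\ge Y-4\epsilon\,\mathrm{opt}-4\,\mathrm{opt}\cdot\mathbf 1[R\text{ is not typical}].$$
Taking expectations proves the lemma. ■

We now prove Theorem 1.

**Proof.** Let $x^t,y^t$ be the vectors of round $t$. The regret bound for projected gradient ascent [17] states that, for every sequence of vectors $y^t$,
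$$\sum_{t=1}^M\langle y^t,x^*-x^t\rangle\le\frac{\|x^*-x^1\|^2}{2\gamma}+\frac\gamma2\sum_{t=1}^M\|y^t\|^2.$$
Here $\|x^*-x^1\|^2\le2k$ and $\|y^t\|\le2\sqrt n\,\mathrm{opt}\le2kF\sqrt n$. The right side is therefore at most $F\sqrt{8nk^3M}\le\epsilon M\,\mathrm{opt}$.

By (3), Lemmas 6 and 7, and $q\le\frac12$, each term on the left has expectation at least $E[Y]-9\epsilon\,\mathrm{opt}$. Hence $E[Y]\le10\epsilon\,\mathrm{opt}$. Using (2),
$$(2+q)\,E[\mathrm{alg}]\ge(1+q)\,\mathrm{opt}-13\epsilon\,\mathrm{opt}.$$
This gives the ratio. Each round makes at most $2n$ queries. ■

The algorithm need not know $W$. An instance of spread $W$ also has every larger spread. So one can try all multiples of $\epsilon$ in $[0,\frac12]$ as values of $q$ and keep the best output, losing at most another $\epsilon$ in the ratio.

### 2.2 Hardness results

There is one client. There are $k$ *good* items of weight 1, and the remaining items are *bad* and have weight $W$. For $W=\infty$, the client scans the bad items in random order and then the good items in random order. In either case a given bad item precedes a given good item with probability $1-q$.

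The value of a set depends only on its numbers $g$ and $b$ of good and bad items. Up to small corrections, the function is $K(g,b)+q\min\{k,g+kb\}$, where
$$K(g,b)=2g+\Big(1-\frac gk\Big)\min\{b,2k\}.$$
Under $K$, exchanging a few bad items for good ones barely changes the value of a query, but the good items earn larger shares. The second term compensates for this with a prize that goes mostly to the first bad item scanned. We now add the corrections that make the concealment exact.

On the real interval $[0,\delta k]$ define
$$\theta(x)=\frac{x}{1+W(k-x)},\qquad H(x)=(1-q)\frac{x^2}k+q\,\theta(x),\qquad L(x)=\frac{x^2}k-\theta(x),$$
with $\theta=0$ when $W=\infty$. For finite $W$ we have $1+W(k-x)\ge(1+Wk)/2$ on this interval, and therefore
$$0\le\theta'=\frac{1+Wk}{(1+W(k-x))^2}\le\frac4k\le\delta,\qquad 0\le\theta''=\frac{2W(1+Wk)}{(1+W(k-x))^3}\le\frac{16}{k^2}\le\frac2k.$$
The last inequality holds because the range of $\delta$ forces $k\ge16$.

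Thus $H$ and $L$ are convex, with slopes of absolute value at most $2\delta$. Extend both to the whole real line along their tangents at the two endpoints. This preserves both properties. Since $L(\delta k)\ge0$ and $L'(\delta k)\ge0$, we have $0\le L(k)\le2\delta k$. Define
$$f(g,b)=K(g,b)+q\min\{k-L(k),\,g+kb\}-H(g)+q\big(L(k)-L(k-b)\big)+2\delta(g+b).$$
Call a $k$-set *ordinary* if it has at most $\delta k$ good items.

**Lemma 8** *The function $f$ is monotone submodular, $f(0,0)=0$, and $\mathrm{opt}\ge(2+q-\delta)k$. In an ordinary set, every item has share exactly $1+q+2\delta$.*

**Proof.** Under $K$, a good item has marginal value $2-\min\{b,2k\}/k$, and a bad item has marginal value $(1-g/k)\mathbf 1[b<2k]$. Both are nonnegative and nonincreasing in $g$ and in $b$. The second term of $f$ is a truncated additive function, so it is monotone submodular. The remaining terms are the sum of $2\delta g-H(g)$ and $2\delta b+q(L(k)-L(k-b))$. These are concave nondecreasing functions of $g$ and of $b$, respectively. Hence $f$ is monotone submodular.

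All terms vanish at $(0,0)$, and
$$f(k,0)=2k+q(k-L(k))-H(k)+2\delta k\ge(2+q-\delta)k.$$

Now let $g\le\delta k$ and $b=k-g$. Then $K=k+g^2/k$, so $K-H(g)=k+qL(g)$. Since $b\ge1$, the minimum equals $k-L(k)$. Therefore
$$f(g,b)=k+qL(g)+q(k-L(k))+q(L(k)-L(g))+2\delta k=(1+q+2\delta)k.$$

Shares are linear in $f$, so we can compute the total share of the good items term by term.

- A good item is preceded by $(1-q)(k-g)$ bad items in expectation. Hence $K$ contributes $(1+q)g+(1-q)g^2/k$.
- Under the minimum, a good item has marginal value 1 if no bad item precedes it, because $g\le k/4\le k-L(k)$. Otherwise its marginal value is 0. The first event has probability $1/(1+Wb)$, so this term contributes $q\,\theta(g)$.
- The remaining terms contribute $2\delta g-H(g)$.

By the definition of $H$, the total is $(1+q+2\delta)g$. The bad items receive the rest, which is $(1+q+2\delta)b$. Items of the same kind have equal shares by symmetry. ■

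We now prove Theorem 2.

**Proof.** We may assume that $\delta n\ge ek$, as otherwise the bound is negative. Choose the set of good items uniformly at random, and let $t=\lfloor\delta k\rfloor+1$. A fixed $k$-set fails to be ordinary with probability at most
$$\binom kt\Big(\frac kn\Big)^t\le\Big(\frac{ek}{\delta n}\Big)^{\delta k}=:\pi.$$

Consider an algorithm that makes at most $Q$ queries, and fix its random bits. Run it for at most $Q$ queries against an oracle that always reports the share $1+q+2\delta$ for every item. The queries and the output of this run do not depend on the good items. With probability at least $1-(Q+1)\pi$ they are all ordinary. In that event, by Lemma 8, the true run is identical to this one, and its ratio is at most
$$\frac{1+q+2\delta}{2+q-\delta}=\rho_W+\frac{(2+\rho_W)\delta}{2+q-\delta}<\rho_W+2\delta.$$
So success with probability $\frac12$ requires $(Q+1)\pi\ge\frac12$. ■

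Next we prove Proposition 4.

**Proof.** Let $d=\lfloor\delta k\rfloor$ and $\sigma=1-\frac1{k-d}$. Put $\alpha(g)=\sigma^g$ for $g\le d$, and $\alpha(g)=\sigma^d\frac{k-g}{k-d}$ for $d\le g\le k$. This sequence is nonnegative, nonincreasing and convex. Hence $f(g,b)=1-\alpha(g)\sigma^b$ is monotone submodular, and $\mathrm{opt}=1$.

Every subset $T$ of an ordinary set has value $1-\sigma^{|T|}$. So the reply to an ordinary query does not depend on which items are good, whatever is highlighted. An ordinary output has value $1-\sigma^k=1-\frac1e+O(\delta)$. The preceding argument now applies. ■

### 2.3 An algorithm that uses highlighting

In this section $W=1$. Let $S_t$ be a random subset of $S$ that keeps each item independently with probability $t$. For a continuous function $\kappa$ on $[0,1]$ and $i\in S$, define
$$\psi_i(S)=\int_0^1\kappa(t)\,E\big[f(i|(S-i)_t)\big]\,dt.$$
The choice $\kappa=1$ gives the Shapley value [10], whereas the algorithm of [3] needs $\kappa$ proportional to $e^t$. We first show that highlighting gives access to a dense family of functions $\kappa$.

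#### 2.3.1 An identity concerning highlighted items

**Lemma 9** *If $\kappa(t)$ is a polynomial of degree $r$ in $(1-t)^{\beta-1}$, then $\psi_i(S)$ is a known linear combination of the shares of $i$ in the queries to $S$ that highlight at most $r$ items.*

**Proof.** For $B\subseteq S-i$, let $p_i(S;B)$ be the share of $i$ when $B$ is highlighted. For $y\in[0,1]^{S-i}$, let $\mu(y)$ be the expected marginal value of $i$ with respect to a random subset of $S-i$ that omits each $j$ independently with probability $y_j$. The function $\mu$ is multilinear. Let
$$G(v)=\mu(v,\dots,v)=E\big[f(i|(S-i)_{1-v})\big].$$

Item $i$ is not highlighted, so $v=e^{-\tau_i}$ is uniform on $[0,1]$. Given $v$, the other items come after $i$ independently, with probability $v^\beta$ if highlighted and $v$ if not. Thus $p_i(S;B)=\int_0^1\mu(y^B)\,dv$, where $y^B$ equals $v^\beta$ on $B$ and $v$ elsewhere.

For $A\subseteq S-i$, let $\partial_A$ denote the mixed derivative in the coordinates of $A$. Multilinearity gives
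$$\sum_{B\subseteq A}(-1)^{|B|}\mu(y^B)=(v-v^\beta)^{|A|}\,\partial_A\mu(v,\dots,v),\qquad \sum_{|A|=\ell}\partial_A\mu(v,\dots,v)=\frac{G^{(\ell)}(v)}{\ell!}.$$
For every $\ell\le r$ the replies therefore determine
$$D_\ell:=\sum_{|A|=\ell}\ \sum_{B\subseteq A}(-1)^{|B|}p_i(S;B)=\frac1{\ell!}\int_0^1G^{(\ell)}(v)\,(v-v^\beta)^\ell\,dv.$$
(For $\ell\ge k$ both sides are zero.)

The derivatives of $(v-v^\beta)^\ell$ of order less than $\ell$ vanish at 0 and at 1. Integrating by parts $\ell$ times gives
$$D_\ell=(-1)^\ell\int_0^1G(v)\,Q_\ell(v^{\beta-1})\,dv,\qquad Q_\ell(z)=\sum_{j=0}^\ell(-1)^j\binom\ell j\binom{\ell+j(\beta-1)}{\ell}z^j.$$
(For $\beta=2$ this is Rodrigues' formula for the shifted Legendre polynomials.) The degree of $Q_\ell$ is exactly $\ell$. Hence $\kappa(1-v)$ is a linear combination of $Q_0(v^{\beta-1}),\dots,Q_r(v^{\beta-1})$, and $\psi_i(S)=\int_0^1\kappa(1-v)G(v)\,dv$ is a linear combination of $D_0,\dots,D_r$. ■

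#### 2.3.2 Back to the algorithm

We now prove Theorem 3.

**Proof.** Apply the Weierstrass theorem to the function $z\mapsto\exp(1-z^{1/(\beta-1)})$ on $[0,1]$. This gives a function $\kappa$ as in Lemma 9, of some degree $r=r(\beta,\epsilon)$, with $|\kappa(t)-e^t|\le\epsilon$ on $[0,1]$. In particular $0<\kappa<4$.

Start from any $k$-set $S$. As long as some $s\in S$ and $o\notin S$ satisfy
$$\psi_o(S-s+o)>\psi_s(S)+\epsilon F/k,$$
replace $s$ by $o$. By Lemma 9, each test takes $O(k^r)$ queries.

To bound the number of steps, let $\Phi(S)=\int_0^1\kappa(t)E[f(S_t)]\,\frac{dt}t$. Then $\Phi(S)-\Phi(S-i)=\psi_i(S)$, so each step raises $\Phi$ by at least $\epsilon\,\mathrm{opt}/k^2$. Since $E[f(S_t)]\le tk\,\mathrm{opt}$, we have $0\le\Phi\le4k\,\mathrm{opt}$. There are thus at most $4k^3/\epsilon$ steps.

Let $S$ be the final set, let $O$ be an optimal set, and let $\phi(t)=E[f(S_t)]$. Pair each $o\in O\setminus S$ with a distinct $s(o)\in S\setminus O$, and put $s(o)=o$ for $o\in O\cap S$. The stopping rule gives
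$$\sum_{o\in O}\psi_o(S-s(o)+o)\le\sum_{s\in S}\psi_s(S)+\epsilon\,\mathrm{opt}.$$
By submodularity and (1), the left side is at least $\int_0^1\kappa\cdot(\mathrm{opt}-\phi)\,dt$. Since $\phi'(t)=\sum_{s\in S}E[f(s|(S-s)_t)]$, the sum on the right equals $\int_0^1\kappa\,\phi'\,dt$.

Replacing $\kappa$ by $e^t$ changes each of these integrals by at most $\epsilon\,\mathrm{opt}$. Hence
$$(e-1)\,\mathrm{opt}\le\int_0^1e^t(\phi+\phi')\,dt+3\epsilon\,\mathrm{opt}=e\,f(S)+3\epsilon\,\mathrm{opt},$$
which gives the stated ratio. ■

## 3 Discussion

Itemized replies help because a client who is partway through a menu is in effect evaluating a smaller menu. Without highlighting, the firm sees only one average over these smaller menus for each item, and the resulting ratio is $\rho_W$. Highlighting perturbs this average, and Lemma 9 shows that the perturbations suffice to separate the different sizes.

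### 3.1 Robustness of our results

Suppose that an adversary may alter each share by a factor of $1\pm\xi$. In the score ascent algorithm each $y_i$ then changes by at most $2\xi\,\mathrm{opt}$, and $\langle y,x^*-x\rangle$ changes by at most $4\xi k\,\mathrm{opt}$. So Theorem 1 holds with an additional loss of $O(\epsilon)$ whenever $\xi\le\epsilon/k$.

Precision of about this order is necessary. Let $\frac4k\le\xi\le\frac14$, and use the items and weights of Section 2.2 with
$$f(g,b)=g+\min\{k,g+kb\}.$$
Here $\mathrm{opt}=2k$. A $k$-set with $g\le\xi k$ has value at most $(1+\xi)k$. Its good items have share $1+\frac1{1+Wb}$, and its bad items have share $\frac{k-\theta(g)}{k-g}$. Both lie in $[1,\frac1{1-\xi}]$, so the adversary may report 1 for every item. By the proof of Theorem 2, for $n\ge k^3$ a ratio above $\frac{1+\xi}2$ then requires $n^{\Omega(\xi k)}$ queries.

### 3.2 Highlighting for biased clients

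Lemma 9 uses the fact that all items have the same weight before highlighting. We do not know what happens when the two kinds of bias are combined.

**Question 10** *For fixed $1<W<\infty$ and $\beta>1$, what is the optimal ratio if highlighting multiplies each client's weight for an item by $\beta$? In particular, is it always $1-\frac1e$?*

By Theorem 1 and Proposition 4, the answer lies between $\rho_W$ and $1-\frac1e$.

## References

[1] Blum, A., Hajiaghayi, M., Ligett, K., and Roth, A. 2008. Regret minimization and the price of total anarchy. In *STOC-2008*.

[2] Feige, U. and Tennenholtz, M. 2017. Optimization with uniform size queries. *Algorithmica 78*. Manuscript dated May 2015.

[3] Filmus, Y. and Ward, J. 2014. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM J. Comput. 43(2)*, 514–542.

[4] Hart, S. and Mas-Colell, A. 1989. Potential, value, and consistency. *Econometrica 57(3)*, 589–614.

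[5] Hassani, H., Soltanolkotabi, M., and Karbasi, A. 2017. Gradient methods for submodular maximization. In *NIPS-2017*.

[6] Kalai, E. and Samet, D. 1987. On weighted Shapley values. *International Journal of Game Theory 16(3)*, 205–222.

[7] Marden, J. R. and Wierman, A. 2013. Distributed welfare games. *Operations Research 61(1)*, 155–168.

[8] Nemhauser, G. and Wolsey, L. 1978. Best algorithms for approximating the maximum of a submodular set function. *Mathematics of Operations Research 3(3)*, 177–188.

[9] Nemhauser, G., Wolsey, L., and Fisher, M. 1978. An analysis of approximations for maximizing submodular set functions – I. *Mathematical Programming 14*, 265–294.

[10] Owen, G. 1972. Multilinear extensions of games. *Management Science 18(5)*, 64–79.

[11] Pedramfar, M. and Aggarwal, V. The origin matters: optimal approximation for monotone submodular maximization with feasible queries. arXiv:2612.41940.

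[12] Plackett, R. L. 1975. The analysis of permutations. *Applied Statistics 24(2)*, 193–202.

[13] Radlinski, F., Kleinberg, R., and Joachims, T. 2008. Learning diverse rankings with multi-armed bandits. In *ICML-2008*. 784–791.

[14] Shapley, L. S. 1953. A value for n-person games. In *Contributions to the Theory of Games II*. 307–317.

[15] Vetta, A. 2002. Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions. In *FOCS-2002*.

[16] Vondrák, J. 2013. Symmetry and approximability of submodular maximization problems. *SIAM J. Comput. 42(1)*, 265–304.

[17] Zinkevich, M. 2003. Online convex programming and generalized infinitesimal gradient ascent. In *ICML-2003*.
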